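# Sum-Rate Maximization Under a Total Power Constraint Is Convex Once the Active Users Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted sum-rate maximization is NP-hard, and its known convex reformulations require special interference matrices. We show that, under one linear power constraint, the only source of hardness is the choice of the users that transmit. For every interference matrix and every set of users, we construct a convex set of achievable rates over which each local maximizer with exactly those active users is globally optimal. Hence each active set carries at most one locally optimal value, and the global optimum can be computed in polynomial time from its active set. The construction also gives a necessary and sufficient condition for convexity of the rate region, and it extends to full-rank transmission in MIMO networks. With time sharing under any number of average power constraints, one power vector per active set suffices. With per-user peak constraints, in contrast, the problem remains NP-hard even if the silent users and the users at full power are given.

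## I. Introduction

Weighted sum-rate maximization is a basic resource allocation problem in networks that treat interference as noise. It takes the same form for instantaneous rates and for the use-and-then-forget (UatF) bound of cell-less networks [1], and it is NP-hard [2]. Global solvers rely on branch-and-bound or polyblock searches over a continuous domain [3], [4]. Fast methods such as WMMSE [5] guarantee only stationarity.

A separate line of work identifies networks for which the problem is convex in the rates [6]–[9]. Recently, Kuroda and Cavalcante [1] derived a globally convergent algorithm under convexity of a spectral radius function. Their provable sufficient condition held in 19.3% of their simulated networks, whereas a sampled convexity test was passed in 99.7%. This gap raises two questions. Exactly when is the rate region convex, and how much convex structure remains when it is not?

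### A. The sum-rate maximization problem and its challenges

Let $\mathcal N=\{1,\dots,N\}$ be the set of users. Given an interference matrix $M\in\mathbb R_+^{N\times N}$, a noise vector $u\in\mathbb R_{++}^N$, and weights $w\in\mathbb R_{++}^N$, consider
$$
\underset{p\in\mathcal P}{\text{maximize}}\ \ w^{\mathsf T}R(p),\qquad R_n(p):=\log\Big(1+\frac{p_n}{(Mp+u)_n}\Big). \tag{P}
$$
The set
$$
\mathcal P:=\{p\in\mathbb R_+^N\mid a_l^{\mathsf T}p\le1,\ l=1,\dots,L\},\qquad a_l\in\mathbb R_+^N\setminus\{0\},
$$
is assumed to be bounded. The diagonal of $M$ may be positive, so the UatF model of [1] is included. The case $L=1$ is a (weighted) total power constraint. The *active set* of $p$ is $\{n\mid p_n>0\}$.

Fixing the active set makes neither the objective concave nor the rate region convex. Problem (P) thus appears to combine two difficulties: a discrete scheduling problem and a nonconvex power control problem for each schedule.

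### B. Main contributions

Our first objective is to remove the second difficulty for $L=1$, with no assumption on $M$. In Sect. III we attach to each nonempty $\mathcal J\subset\mathcal N$ an explicit convex set $\mathcal K_{\mathcal J}$ of achievable rates, independent of $w$, and prove the following.

- Every local maximizer with active set $\mathcal J$ maximizes $w^{\mathsf T}r$ over $\mathcal K_{\mathcal J}$ (Theorem III.1).
- The objective is constant between any two local maximizers with the same active set. For generic weights, each active set has at most one local maximizer (Theorem III.2).
- Given the active set of a global maximizer, Problem (P) can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem III.3).

Our second objective is to determine the scope of this structure. In Sect. IV we characterize convexity of the spectral radius constraint sets of [1]. We then treat any number of average power constraints and MIMO networks. Finally, we show that Theorem III.3 fails for per-user peak constraints unless P = NP.

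### C. Relation to existing studies

*Convex cases of power control.* Put $A=M+ua_1^{\mathsf T}$. For $L=1$, convexity of the rate region is known in the following cases:

- the quasi-inverse $A(I+A)^{-1}$ is entrywise nonnegative [7]–[9], a hypothesis still used in [10];
- $A$ is an inverse Z-matrix [6], [11];
- $A$ is symmetric and positive semidefinite [12, Sect. 5.4.4].

We take the quasi-inverse from [7]–[9]. We replace its spectral radius by a diagonally scaled spectral norm, which removes the need for a sign condition. For two users with a total power constraint, the interior optimum was found in [13]. For two symmetric users, optimal spectrum sharing is known to need only one shared sub-band [14]. Theorems III.2 and IV.2 give $N$-user counterparts of these two structural facts.

*Optimization.* Convexity of scaled spectral norms is classical in interpolation theory and robust control [15], [16]. The closest analogue of our result that we know is due to Ahmadi and Zhang [17], who showed that local minimizers of a cubic polynomial can be found by convex optimization over the region where its Hessian is positive semidefinite. Uniqueness of local maximizers for certain other log-determinant problems was proved by information-theoretic arguments in [18].

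## II. Mathematical preliminaries

### A. Notation and definitions

Inequalities, quotients, powers, exponentials, and logarithms of vectors are taken coordinatewise, and $\odot$ is the coordinatewise product. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\rho$ for the spectral radius, and $\succeq$ for the semidefinite order. The principal submatrix of $A$ indexed by $\mathcal J$ is $A_{\mathcal J}$.

A rate vector $r\ge0$ has the signal-to-interference-plus-noise ratio (SINR) vector $s=e^r-\mathbf 1$, and we put $S=\operatorname{diag}(s)$.

A square matrix is *admissible* if it is nonnegative and has no zero row. For admissible $A$, define
$$
\mathcal R(A):=\{r\ge0\mid\rho(SA)\le1\},\qquad
\Phi_{A,w}(p):=\sum_n w_n\log\Big(1+\frac{p_n}{(Ap)_n}\Big).
$$
The function $\Phi_{A,w}$ is smooth on the open positive orthant and invariant under positive scaling of $p$.

### B. Scaled spectral norms and convex minimization

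**Fact II.1** (cf. [15], [16]). *For every nonzero complex matrix $B$, the function*
$$
(x,y)\mapsto\log\|\operatorname{diag}(e^x)\,B\,\operatorname{diag}(e^{-y})\|_2
$$
*of real vectors $x$ and $y$ is convex.*

*Proof.* Let $C_0$, $C_1$, and $C$ be the scaled matrices at $(x_0,y_0)$, at $(x_1,y_1)$, and at their midpoint. Both $C^{\mathsf H}C$ and $C_0^{\mathsf H}C_1$ are similar to $B^{\mathsf H}\operatorname{diag}(e^{x_0+x_1})B\operatorname{diag}(e^{-y_0-y_1})$. Hence $\|C\|_2^2=\rho(C_0^{\mathsf H}C_1)\le\|C_0\|_2\|C_1\|_2$. A continuous midpoint convex function is convex. ∎

**Fact II.2** (Ellipsoid method [19, Theorem 4.3.13]). *Let $f$ be a convex function on $\mathbb R^d$ with known Lipschitz constant $\kappa\ge2$, given by an oracle that evaluates it to any prescribed accuracy. Let $\mathcal X$ be a full-dimensional rational box. A rational point of $\mathcal X$ with value at most $\min_{\mathcal X}f+\varepsilon$ can be found in oracle time polynomial in the encoding length of $\mathcal X$, $\log\kappa$, and $\log(1/\varepsilon)$.*

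### C. Spectral radius description of the rate region

**Fact II.3** ([6], [1, Example II.1]; see also [20, Sect. 2]). *Put $M_l:=M+ua_l^{\mathsf T}$. The mapping $R$ is a homeomorphism from $\mathcal P$ onto $\bigcap_l\mathcal R(M_l)$, with inverse $r\mapsto(I-SM)^{-1}Su$.*

## III. Proposed method

We first construct a convex subset of $\mathcal R(A)$. We then show that it captures the local maximizers, and finally derive the algorithm.

### A. The convex core of a rate region

**Definition III.1.** The *core* $\mathcal K(A)$ of an admissible $N\times N$ matrix $A$ is the set of $r\in\mathbb R_+^N$ for which some $y\in\mathbb R^N$ satisfies
$$
(\forall\delta\in\mathbb R^N)\qquad\|e^{y+r}\odot A\delta\|_2\le\|e^{y}\odot(\delta+A\delta)\|_2. \tag{1}
$$

If $I+A$ is singular, a nonzero null vector violates (1), so the core is empty. Otherwise, put $B:=A(I+A)^{-1}$, whose entries may have either sign. Then (1) is equivalent to
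$$
h_A(r,y):=\log\|\operatorname{diag}(e^{y+r})\,B\,\operatorname{diag}(e^{-y})\|_2\le0. \tag{2}
$$

**Lemma III.1.** *The core $\mathcal K(A)$ is a convex subset of $\mathcal R(A)$. If $0\le r'\le r$ and $r\in\mathcal K(A)$, then $r'\in\mathcal K(A)$.*

*Proof.* The function $h_A$ is convex by Fact II.1, so the core is a projection of a convex set. The last claim is immediate from (1).

Now let $r\ge0$ and $\lambda:=\rho(SA)$. The Perron–Frobenius theorem gives a nonzero $\delta\ge0$ with $SA\delta=\lambda\delta$, and therefore
$$
e^r\odot A\delta=(\delta+A\delta)+(\lambda-1)\delta. \tag{3}
$$
If $\lambda>1$, this $\delta$ violates (1) for every $y$. Thus $\mathcal K(A)\subset\mathcal R(A)$. ∎

The next lemma explains the definition: the second-order optimality condition is an instance of (1).

**Lemma III.2.** *Let $A$ be admissible, and let $p\in\mathbb R_{++}^N$ be a local maximizer of $\Phi_{A,w}$. Put $q:=Ap$ and $z:=p+q$. Then (1) holds with*
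$$
e^r=z/q,\qquad e^y=\sqrt w/z.
$$
*In particular, $I+A$ is invertible. Moreover, $B^{\mathsf T}(w/q)=w/z$.*

*Proof.* We have $\Phi_{A,w}(p)=\sum_nw_n(\log z_n-\log q_n)$. Its second derivative in the direction $\delta$ is
$$
\sum_n\frac{w_n(A\delta)_n^2}{q_n^2}-\sum_n\frac{w_n(\delta+A\delta)_n^2}{z_n^2}.
$$
This quantity is nonpositive for every $\delta$, which is (1). The vanishing of the gradient reads $(I+A)^{\mathsf T}(w/z)=A^{\mathsf T}(w/q)$, which gives the last claim. ∎

### B. Local maximizers solve convex problems

In the remaining statements on Problem (P) in this section, $L=1$, $a:=a_1$, and $A:=M+ua^{\mathsf T}$. Since $\mathcal P$ is bounded, $a$ and $A$ are positive. For nonempty $\mathcal J\subset\mathcal N$, let $\mathcal K_{\mathcal J}$ be $\mathcal K(A_{\mathcal J})$ with zeros inserted outside $\mathcal J$. By Lemma III.1 and Fact II.3, $\mathcal K_{\mathcal J}$ is a convex set of achievable rates.

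**Theorem III.1.** *Let $L=1$. If $p^\star$ is a local maximizer of Problem (P) with active set $\mathcal J$, then $R(p^\star)$ solves the convex problem*
$$
\underset{r\in\mathcal K_{\mathcal J}}{\text{maximize}}\ \ w^{\mathsf T}r. \tag{C}
$$
*Consequently,*
$$
\max_{p\in\mathcal P}w^{\mathsf T}R(p)=\max_{\varnothing\ne\mathcal J\subset\mathcal N}\ \sup_{r\in\mathcal K_{\mathcal J}}w^{\mathsf T}r.
$$

*Proof.* The zero vector is not a local maximizer, and scaling up a nonzero power vector strictly increases the objective. Hence $a^{\mathsf T}p^\star=1$.

On the hyperplane $a^{\mathsf T}p=1$ we have $Mp+u=Ap$. By scale invariance, $p^\star_{\mathcal J}$ is therefore a local maximizer of $\Phi_{A_{\mathcal J},w_{\mathcal J}}$ on the open orthant. Lemma III.2 gives $r^\star:=R(p^\star)\in\mathcal K_{\mathcal J}$.

Let $r\in\mathcal K_{\mathcal J}$. For $t\in[0,1]$, the point $r_t:=(1-t)r^\star+tr$ belongs to $\mathcal K_{\mathcal J}$, so it is achievable. By Fact II.3, its power vector tends to $p^\star$ as $t\to0$. Local optimality gives $w^{\mathsf T}r_t\le w^{\mathsf T}r^\star$ for small $t>0$, and hence $w^{\mathsf T}r\le w^{\mathsf T}r^\star$.

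The last formula follows by taking $p^\star$ to be a global maximizer, since every $\mathcal K_{\mathcal J}$ consists of achievable rates. ∎

**Remark III.1.** If no local maximizer has active set exactly $\mathcal J$, Problem (C) is either infeasible or gives a lower bound on the optimum. In particular, it does not decide which users in $\mathcal J$ should be switched off.

To compare the maximizers themselves, we interpolate between their second-order conditions. Two different weight vectors are allowed for use in Sect. IV-B.

**Lemma III.3.** *Let $A$ be any admissible matrix, and let $w,w'\in\mathbb R_{++}^N$. Let $p,p'\in\mathbb R_{++}^N$ be local maximizers of $\Phi_{A,w}$ and $\Phi_{A,w'}$, respectively. Put*
$$
\xi:=\frac{p'+Ap'}{p+Ap},\qquad\eta:=\frac{Ap'}{Ap}.
$$
*Then, for every $t\in[0,1]$,*
$$
\sum_nw_n^{t}(w_n')^{1-t}\big(\xi_n^{2t}-\eta_n^{2t}\big)\ \ge\ 0\ \ge\ \sum_nw_n^{1+t}(w_n')^{-t}\big(\xi_n^{2t}-\eta_n^{2t}\big). \tag{4}
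$$

*Proof.* With $q$ and $z$ as in Lemma III.2, define $v_t:=(w^{1-t}\odot w'^{\,t})^{1/2}$ and
$$
C_t:=\operatorname{diag}\Big(\frac{v_t}{q\odot\eta^t}\Big)\,B\,\operatorname{diag}\Big(\frac{z\odot\xi^t}{v_t}\Big).
$$
Lemma III.2, applied to $p$ and to $p'$, gives $\|C_0\|_2\le1$ and $\|C_1\|_2\le1$. By Fact II.1, $\|C_t\|_2\le1$ on $[0,1]$.

The identities $B(z\odot\xi)=q\odot\eta$ and $B^{\mathsf T}(w/q)=w/z$ yield
$$
C_{1-t}(v_{1-t}\odot\xi^t)=v_{1-t}\odot\eta^t,\qquad
C_t^{\mathsf T}\Big(\frac{w\odot\eta^t}{v_t}\Big)=\frac{w\odot\xi^t}{v_t}.
$$
Comparing squared norms in these two equalities gives the two inequalities in (4). ∎

**Theorem III.2.** *Let $L=1$, and let $p$ and $p'$ be local maximizers of Problem (P) with the same active set. Then:*

*(i) $w^{\mathsf T}R$ is constant on the segment from $p$ to $p'$; and*

*(ii) $p=p'$ if one of them is a strict local maximizer, or if distinct subsets of $\mathcal N$ have distinct total weights.*

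*Proof.* Delete the inactive users. As in the proof of Theorem III.1, both points lie on the hyperplane $a^{\mathsf T}p=1$ and are local maximizers of $\Phi_{A,w}$. With $w'=w$, (4) gives
$$
\sum_nw_n\xi_n^\tau=\sum_nw_n\eta_n^\tau\qquad(0\le\tau\le2).
$$
The functions $\tau\mapsto b^\tau$ with distinct $b>0$ are linearly independent. Hence
$$
(\forall b>0)\qquad\sum_{n:\,\xi_n=b}w_n=\sum_{n:\,\eta_n=b}w_n. \tag{5}
$$
For $\theta\in[0,1]$, it follows that
$$
w^{\mathsf T}R((1-\theta)p+\theta p')-w^{\mathsf T}R(p)=\sum_nw_n\log\frac{1-\theta+\theta\xi_n}{1-\theta+\theta\eta_n}=0. \tag{6}
$$
This proves (i) and the first case of (ii). In the second case, (5) forces $\xi=\eta$. Then $R(p)=R(p')$, and so $p=p'$. ∎

**Remark III.2.** Flat segments do occur. Take two users with $M_{12}=M_{21}=1/3$, zero diagonal, $u=w=\mathbf 1$, and $p_1+p_2\le3$. The sum-rate equals $\log4$ whenever $p_1+p_2=3$.

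### C. Optimization algorithm and its complexity

**Theorem III.3.** *Let $L=1$. There is an algorithm that takes rational $M,u,a,w$, a nonempty set $\mathcal J$, and a rational $\varepsilon\in(0,1)$, and returns $p\in\mathcal P$ such that*
$$
w^{\mathsf T}R(p)\ge w^{\mathsf T}R(p^\star)-\varepsilon
$$
*for every local maximizer $p^\star$ with active set $\mathcal J$. Its running time is polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Delete the users outside $\mathcal J$. After rescaling $w$ and $\varepsilon$, we may assume $\sum_nw_n=1$ and allow an error of $3\varepsilon$. If $I+A$ is singular, no such $p^\star$ exists by Lemma III.2, and we return $0$.

Otherwise, choose an integer $\beta\ge1$, bounded by a polynomial in the input length, such that all the numbers $A_{nk}$, $1+A_{nk}$, and $w_n$ lie in $[e^{-\beta},e^\beta]$. Put
$$
\mathcal X:=[0,2\beta]^N\times[-2\beta,2\beta]^N,\qquad\Lambda:=6N\beta\,3^{11\beta}/\varepsilon.
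$$
The algorithm has three steps.

1. Minimize $-w^{\mathsf T}r+\Lambda\max\{h_A(r,y),0\}$ over $(r,y)\in\mathcal X$ to accuracy $\varepsilon$.
2. With $s=e^r-\mathbf 1$, choose a rational $\hat s\ge0$ such that $s/(1+\varepsilon)-\varepsilon\mathbf 1\le\hat s\le s/(1+\varepsilon)$.
3. Return $(I-\operatorname{diag}(\hat s)M)^{-1}\operatorname{diag}(\hat s)u$ if it is defined and belongs to $\mathcal P$. Otherwise return $0$.

The function $h_A$ is convex, and
$$
|h_A(r,y)-h_A(r',y')|\le\|r-r'\|_\infty+2\|y-y'\|_\infty.
$$
It can be evaluated to any prescribed number of bits in polynomial time. Since $\log\Lambda$ is polynomially bounded, Fact II.2 gives the running time.

Suppose that $p^\star$ exists. For every $\delta$ in the unit simplex, the entries of $A\delta$ and $\delta+A\delta$ lie in $[e^{-\beta},e^\beta]$. Applying Lemma III.2 to $p^\star/\|p^\star\|_1$ therefore gives $(r^\star,y^\star)\in\mathcal X$ with $r^\star=R(p^\star)$ and $h_A(r^\star,y^\star)\le0$. Hence the output of Step 1 satisfies
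$$
w^{\mathsf T}r\ge w^{\mathsf T}r^\star-\varepsilon,\qquad
h_A(r,y)\le\frac{3\beta}{\Lambda}\le\frac{\varepsilon e^{-11\beta}}{2N}. \tag{7}
$$

Let $\lambda=\rho(SA)$, and suppose $\lambda>1$. Take $\delta$ in (3) in the unit simplex, and put $v=\delta+A\delta$. Then
$$
e^{2h_A(r,y)}\ge\frac{\sum_ne^{2y_n}(v_n+(\lambda-1)\delta_n)^2}{\sum_ne^{2y_n}v_n^2}\ge1+2(\lambda-1)\frac{e^{-5\beta}}{Ne^{6\beta}}.
$$
Since $e^x\le1+2x$ on $[0,1]$, comparison with (7) gives $\lambda\le1+\varepsilon$.

In all cases, then, $\rho(\operatorname{diag}(\hat s)A)\le1$. By Fact II.3, Step 3 returns a feasible power vector with SINR vector $\hat s$. Finally, $\log(1+\hat s_n)\ge r_n-2\varepsilon$ for every $n$, so the total loss is at most $3\varepsilon$. ∎

**Remark III.3** (The remaining difficulty). Running the algorithm for all $2^N-1$ sets solves Problem (P) globally. Finding an optimal set is NP-hard, by the following variant of the independent set reduction in [2].

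Let $G$ be the adjacency matrix of a graph with independence number $\alpha$. Take $M=I+4NG$, $a=w=\mathbf 1$, and $u=\mathbf 1/(4N^2)$. Every rate is below $\log2$, and the users with $s_n>1/(4N)$ form an independent set. Conversely, power $1/N$ on an independent set gives each of its users a rate of at least $\log2-1/(4N)$. The optimum is therefore within $1/4$ of $\alpha\log2$, which determines $\alpha$.

## IV. Applications and limits

### A. An exact condition for convex rate regions

The rate region in [1] is an intersection of sets $\mathcal R(A)$ with positive $A$. Such a set can be convex only by coinciding with the closure of its core.

**Theorem IV.1.** *Let $A\in\mathbb R_{++}^{N\times N}$.*

*(i) $\mathcal R(A)$ is convex if and only if it is the closure of $\mathcal K(A)$.*

*(ii) If $A$ is symmetric, $\mathcal R(A)$ is convex if and only if*
$$
A+\operatorname{diag}\Big(\frac1{2+s_1},\dots,\frac1{2+s_N}\Big)\succeq0 \tag{8}
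$$
*for every $s\ge0$ with $\rho(SA)\le1$. It is sufficient that (8) hold at the single point $s_n=1/A_{nn}$.*

*Proof.* (i) Sufficiency follows from Lemma III.1. Conversely, let $\mathcal R(A)$ be convex, and let $r\in\mathbb R_{++}^N$ satisfy $\rho(SA)=1$. The function $r\mapsto\rho(SA)$ is differentiable there, with a positive gradient $w$ [1, Appendix B]. Its derivative along any segment into $\mathcal R(A)$ is nonpositive, so $r$ maximizes $w^{\mathsf T}r$ over $\mathcal R(A)$.

For every positive $p$, the vector $\log(\mathbf 1+p/Ap)$ belongs to $\mathcal R(A)$, and it equals $r$ when $p$ is the Perron vector of $SA$. That vector therefore maximizes $\Phi_{A,w}$, and Lemma III.2 gives $r\in\mathcal K(A)$.

Every positive point of $\mathcal R(A)$ lies below such an $r$, so it belongs to $\mathcal K(A)$. The positive points are dense in the closed set $\mathcal R(A)$.

(ii) We show that $\mathcal K(A)$ consists of the points of $\mathcal R(A)$ that satisfy (8). Both sets are empty if $I+A$ is singular.

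Otherwise $B$ is symmetric, and transposition gives $h_A(r,y)=h_A(r,-r-y)$. By convexity, $y=-r/2$ minimizes $h_A(r,\cdot)$. Put $E=I+S$. Since $B=I-(I+A)^{-1}$, membership in the core is equivalent to
$$
I-E^{-1}\preceq(I+A)^{-1}\preceq I+E^{-1}.
$$
Both the left inequality and (8) imply $I+A\succ0$, so we may assume this. Inverting the right inequality then gives exactly (8). The left inequality is equivalent to $S^{1/2}(I+A)S^{1/2}\preceq I+S$, that is, to $\rho(SA)\le1$.

The core is thus closed, and (i) gives the criterion. The last claim holds because $s_nA_{nn}\le\rho(SA)$. ∎

**Remark IV.1.** The hypothesis of [1] is convexity of the *function* $r\mapsto\varrho_A(e^r-\mathbf 1)$, where $\varrho_A(s):=\rho(SA)$. By homogeneity,
$$
\varrho_A(s)=\lim_{t\downarrow0}t^{-1}\varrho_A(e^{ts}-\mathbf 1).
$$
That hypothesis therefore implies convexity of $\varrho_A$, contrary to [1, Remark III.3]. For symmetric $A$, convexity of $\varrho_A$ makes $\mathcal R(cA)$ convex for all $c>0$, so (8) forces $A\succeq0$.

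Convexity of the *set* is strictly weaker. For example, let
$$
A=\frac1{10}\begin{bmatrix}10&9&1\\9&10&9\\1&9&10\end{bmatrix}.
$$
Then $A+I/3\succeq0$, so $\mathcal R(A)$ is convex. However, $\det A<0$, so $\varrho_A$ is not convex and, by [11], $A$ is not an inverse Z-matrix. Also $B_{13}<0$. None of the three conditions listed in Sect. I-C applies.

### B. Any number of average power constraints

With time or frequency sharing, the power constraints may be imposed on average. For arbitrary $L$, this gives
$$
\text{maximize}\ \sum_k\theta_k\,w^{\mathsf T}R(p^{(k)})\quad\text{subject to}\quad\sum_k\theta_kp^{(k)}\in\mathcal P. \tag{T}
$$
The variable is a finite list of power vectors $p^{(k)}\ge0$ with positive fractions $\theta_k$ summing to one. Lagrangian relaxation leads to the function
$$
G_c(p):=w^{\mathsf T}R(p)-c^{\mathsf T}p,\qquad c\in\mathbb R_+^N,
$$
which is also the per-tone objective in optimal spectrum balancing [21].

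**Theorem IV.2.** *(i) Let $p$ and $p'$ be local maximizers of $G_c$ on $\mathbb R_+^N$ with the same active set. Then $c^{\mathsf T}p=c^{\mathsf T}p'$, and $w^{\mathsf T}R$ is constant on the segment from $p$ to $p'$.*

*(ii) Every optimal solution of Problem (T) remains optimal when all power vectors with the same active set are replaced by their weighted mean.*

*Proof.* (i) Delete the inactive users, and put $b=c^{\mathsf T}p$ and $b'=c^{\mathsf T}p'$. Add a user $0$ with unit noise that neither causes nor receives interference. For $K>1+\max\{b,b'\}$, impose the single constraint
$$
x_0+c^{\mathsf T}x\le K-1.
$$
The matrix $A$ of this enlarged network, formed as in Fact II.3, is admissible because its column $0$ is positive. When the constraint is tight, user $0$ has rate $\log(K-c^{\mathsf T}x)$.

With $w_0:=K-b$, concavity of the logarithm gives
$$
w_0\log(K-c^{\mathsf T}x)\le w_0\log w_0-(c^{\mathsf T}x-b),
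$$
with equality at $x=p$. Hence $(K-1-b,p)$ is a local maximizer of $\Phi_{A,(w_0,w)}$. In the same way, $(K-1-b',p')$ is a local maximizer for the weight $w_0':=K-b'$.

Apply Lemma III.3. We have $\eta_0=1$ and $\xi_0=w_0'/w_0$. For $n\ge1$, the ratios
$$
\xi_n=\frac{(p'+Mp'+u)_n}{(p+Mp+u)_n},\qquad\eta_n=\frac{(Mp'+u)_n}{(Mp+u)_n}
$$
do not depend on $K$. As $K\to\infty$, the term $n=0$ in each sum in (4) tends to $2t(b-b')$. Therefore
$$
\sum_{n\ge1}w_n(\xi_n^\tau-\eta_n^\tau)=\tau(b'-b)\qquad(0\le\tau\le2).
$$
The function $\tau\mapsto\tau$ is linearly independent of the exponentials. Thus $b=b'$ and (5) holds, so (6) applies.

(ii) Problem (T) maximizes a linear function over the convex hull of $\{(p,w^{\mathsf T}R(p))\mid p\ge0\}$. Its $L$ linear constraints are strict at $p=0$, so Lagrange multipliers $\lambda_l\ge0$ exist. Every power vector in an optimal list then maximizes $G_c$ with $c=\sum_l\lambda_la_l$. By (i), merging two vectors with the same active set changes neither the objective nor the average power. Repeating this operation proves the claim. ∎

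### C. MIMO interference networks

Let link $n$ have $m_n$ antennas at each end. Let $H_{nk}$ be the channel from transmitter $k$ to receiver $n$, and assume that each $H_{nn}$ is invertible. The transmit covariances $Q_n\succeq0$ satisfy $\sum_n\operatorname{tr}Q_n\le1$, and link $n$ has rate
$$
\log\det\Big(I+\sum_kH_{nk}Q_kH_{nk}^{\mathsf H}\Big)-\log\det\Big(I+\sum_{k\ne n}H_{nk}Q_kH_{nk}^{\mathsf H}\Big).
$$
A nonnegative vector is achievable if it lies below the rate vector of some feasible covariances.

**Theorem IV.3.** *For arbitrary cross channels, the set $\mathcal K_{\rm MIMO}$ defined in Appendix A is a convex set of achievable rates. For every $w\in\mathbb R_{++}^N$, the rate vector of each local maximizer of the weighted sum-rate with all $Q_n\succ0$ maximizes $w^{\mathsf T}r$ over $\mathcal K_{\rm MIMO}$. In particular, all full-rank local maximizers have the same value.*

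*Proof.* See Appendix A. ∎

### D. Per-user peak power constraints

Lemma III.2 uses the second-order condition in every direction. When several power constraints are tight, that condition is available only on a subspace. The next theorem shows that no other method can overcome this obstacle in general, unless P = NP.

**Theorem IV.4.** *With per-user peak constraints and unit weights, approximating the optimal value of Problem (P) within $N^{-5}$ is NP-hard. This holds even for instances in which all users are active at every global maximizer, and the set of users at full power is the same at every global maximizer and is given.*

*Proof.* See Appendix B. ∎

## V. Summary

Under a total power constraint, the second-order optimality condition of sum-rate maximization places each local maximizer in a convex set of achievable rates that depends only on the network and the active users. Power control is therefore polynomial-time solvable once the optimal schedule is known, for every interference matrix. The same set decides convexity of the rate region. The argument extends to average power constraints and to full-rank MIMO transmission, whereas per-user peak constraints make the continuous problem itself NP-hard. We have not determined the complexity for a given active set and a fixed number $L\ge2$ of instantaneous constraints.

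## Appendix A: Proof of Theorem IV.3

**Definition of the set.** We use the variables $E_n=H_{nn}Q_nH_{nn}^{\mathsf H}$. Let $\mathbb H$ be the real vector space of tuples $E=(E_n)_n$ of Hermitian matrices. The total power $\pi(E):=\sum_n\operatorname{tr}Q_n$ and the mappings
$$
\Omega_n(E):=\pi(E)I+\sum_{k\ne n}H_{nk}Q_kH_{nk}^{\mathsf H},\qquad Z_n(E):=E_n+\Omega_n(E)
$$
are linear on $\mathbb H$. If $\pi(E)=1$, link $n$ has rate $\log\det Z_n(E)-\log\det\Omega_n(E)$.

For a tuple $X$ of positive definite matrices, put $\|\Delta\|_X^2:=\sum_n\operatorname{tr}(X_n\Delta_nX_n\Delta_n)$. Let $\mathcal F$ be the set of pairs $(X,Y)$ such that $X_n\succeq Y_n\succ0$ for all $n$ and
$$
(\forall\Delta\in\mathbb H)\qquad\|\Omega(\Delta)\|_X\le\|Z(\Delta)\|_Y. \tag{9}
$$
Define $r_n(X,Y):=\log\det X_n-\log\det Y_n$ and $\mathcal K_{\rm MIMO}:=r(\mathcal F)$. If $\mathcal F$ is nonempty, (9) shows that $Z:\mathbb H\to\mathbb H$ is injective, hence invertible.

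**Convexity.** Take $(X^0,Y^0)$ and $(X^1,Y^1)$ in $\mathcal F$. Simultaneous diagonalization gives invertible $C_n,D_n$ and positive vectors $\lambda_n,\mu_n$ such that the paths
$$
X_n^t=C_n^{\mathsf H}\operatorname{diag}(\lambda_n^t)C_n,\qquad Y_n^t=D_n^{\mathsf H}\operatorname{diag}(\mu_n^t)D_n \tag{10}
$$
have these endpoints. We have
$$
\|\Delta\|_{X^t}^2=\sum_{n,i,j}(\lambda_{ni}\lambda_{nj})^t\,|(C_n\Delta_nC_n^{\mathsf H})_{ij}|^2,
$$
and likewise for $Y^t$. In fixed real coordinates, each of these norms is a diagonally weighted Euclidean norm whose log-weights are affine in $t$.

Fact II.1, applied to $\Omega Z^{-1}$, therefore gives (9) for all $t\in[0,1]$. Applied to $D_nC_n^{-1}$, it gives
$$
\|\operatorname{diag}(\mu_n^{t/2})D_nC_n^{-1}\operatorname{diag}(\lambda_n^{-t/2})\|_2\le1,
$$
that is, $X_n^t\succeq Y_n^t$. The path thus stays in $\mathcal F$. Since $r(X^t,Y^t)$ is affine in $t$, the set $\mathcal K_{\rm MIMO}$ is convex.

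**Achievability.** Let $(X,Y)\in\mathcal F$. Write $Y_n=T_n^{\mathsf H}T_n$ and $X_n=T_n^{\mathsf H}\operatorname{diag}(\mathbf 1+s_n)T_n$ with vectors $s_n\ge0$. Then $r_n=\sum_i\log(1+s_{ni})$. We may assume that the stacked vector $s$ is nonzero.

For $p=(p_{ni})$, define
$$
E_n(p):=T_n^{-1}\operatorname{diag}(p_n)T_n^{-\mathsf H},\qquad W_n:=T_n\Omega_n(E(p))T_n^{\mathsf H}.
$$
The diagonal entries of the matrices $W_n$ form a vector $Ap$. The matrix $A$ is positive because of the term $\pi(E)I$. Choose a nonnegative eigenvector $p$ of $SA$ for $\lambda:=\rho(SA)>0$, scaled so that $\pi(E(p))=1$.

For $\Delta=E(p)$, inequality (9) reads
$$
\sum_{n,i,j}(1+s_{ni})(1+s_{nj})|(W_n)_{ij}|^2\le\sum_{n,i,j}|(W_n+\operatorname{diag}(p_n))_{ij}|^2.
$$
Each off-diagonal term on the left is at least the corresponding term on the right. Hence $\|(\mathbf 1+s)\odot Ap\|_2\le\|p+Ap\|_2$, and (3) gives $\lambda\le1$. It follows that $p/Ap=s/\lambda\ge s$.

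For $W\succ0$, the inequality $(W^{-1})_{\mathcal J}\succeq(W_{\mathcal J})^{-1}$ and Hadamard's inequality give $\det((W^{-1})_{\mathcal J})\ge\prod_{i\in\mathcal J}(W_{ii})^{-1}$. Expanding in principal minors, we obtain
$$
\log\det\big(I+W_n^{-1}\operatorname{diag}(p_n)\big)\ge\sum_i\log\Big(1+\frac{p_{ni}}{(W_n)_{ii}}\Big)\ge r_n.
$$
The left side is the rate of link $n$ under $E(p)$.

**Optimality.** Let $E^\star$ be a full-rank local maximizer. Scaling up increases the rates, so $\pi(E^\star)=1$. By scale invariance, $E^\star$ is an unconstrained local maximizer of $\sum_nw_n(\log\det Z_n-\log\det\Omega_n)$. Its second-order condition is (9) with
$$
X_n^0=\sqrt{w_n}\,\Omega_n(E^\star)^{-1},\qquad Y_n^0=\sqrt{w_n}\,Z_n(E^\star)^{-1}.
$$
Thus $(X^0,Y^0)\in\mathcal F$, and $r(X^0,Y^0)$ is the rate vector of $E^\star$.

Join this pair to any $(X^1,Y^1)\in\mathcal F$ by the path (10). Since $C_n\Omega_n(E^\star)C_n^{\mathsf H}=D_nZ_n(E^\star)D_n^{\mathsf H}=\sqrt{w_n}I$, inequality (9) with $\Delta=E^\star$ becomes
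$$
\sum_{n,i}w_n\lambda_{ni}^{2t}\le\sum_{n,i}w_n\mu_{ni}^{2t}\qquad(0\le t\le1).
$$
Equality holds at $t=0$. Differentiating there gives $\sum_{n,i}w_n\log(\lambda_{ni}/\mu_{ni})\le0$, which is $w^{\mathsf T}r(X^1,Y^1)\le w^{\mathsf T}r(X^0,Y^0)$. ∎

## Appendix B: Proof of Theorem IV.4

We reduce from unweighted MAX-CUT, which is NP-hard [22]. Take a graph with $n$ vertices and edge set $\mathcal E$, where $n$ exceeds a sufficiently large absolute constant. Put $\epsilon=n^{-4}$. All implied constants below are absolute.

Each vertex $i$ has five users, so $N=5n$. Its main user has power $x_i\in[0,6]$ and SINR
$$
\frac{34x_i}{x_i+7+\epsilon\sum_{j\sim i}(x_j-39)}.
$$
The constant term of the denominator is positive, so this SINR has the form required in (P). Each of the four auxiliary users has its own power $v\in[0,1]$. Their SINRs are
$$
\frac{2v}{3x_i+1},\qquad\frac{2v}{3x_i+1},\qquad\frac{2v}{x_i+3},\qquad\frac{4v}{x_i+3}.
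$$
The auxiliary users cause no interference, so they use full power at every maximizer. Let $F(x)$ be the resulting sum-rate.

If $\epsilon$ is replaced by zero, the five rates of a vertex add up to
$$
\psi(x)=\log\frac{63(5x+1)(x+5)(x+1)^2}{(3x+1)^2(x+3)^2}=\log\Big(36-\frac{9(x^2-6x+1)^2}{(3x+1)^2(x+3)^2}\Big).
$$
The roots $3\pm2\sqrt2$ of $x^2-6x+1$ are simple and lie in $(0,6)$. Hence, for some absolute $\gamma>0$,
$$
\psi(x)\le\log36-\gamma\operatorname{dist}(x,\{3\pm2\sqrt2\})^2\qquad(0\le x\le6).
$$

Put $g(x):=34x/((x+7)(35x+7))$. Taylor expansion in $\epsilon$ gives, uniformly on $[0,6]^n$,
$$
F(x)=\sum_i\psi(x_i)+\epsilon\Pi(x)+O(\epsilon^2n^3),\qquad\Pi(x):=\sum_ig(x_i)\sum_{j\sim i}(39-x_j).
$$
Let $\hat x_i=3+2\sqrt2\,\sigma_i$ with $\sigma_i\in\{-1,1\}$. Then $g(\hat x_i)=\kappa(18+\sqrt2\,\sigma_i)$ with $\kappa=17/4508$. The terms linear in $\sigma$ cancel on each edge, so
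$$
\Pi(\hat x)=\kappa\sum_{\{i,j\}\in\mathcal E}(1296-8\sigma_i\sigma_j)=\kappa\big(1288|\mathcal E|+16\operatorname{cut}(\sigma)\big).
$$

For arbitrary $x\in[0,6]^n$, let $\hat x$ be a nearest point of this form, and put $d=\|x-\hat x\|_2$. Every partial derivative of $\Pi$ is $O(n)$, so $|\Pi(x)-\Pi(\hat x)|=O(n^{3/2}d)$. By the arithmetic–geometric mean inequality,
$$
F(x)\le n\log36+\epsilon\Pi(\hat x)-\frac\gamma2d^2+O(n^{-5}).
$$
Comparing with the point $\hat x$ of a maximum cut gives
$$
\max F=n\log36+\kappa n^{-4}\Big(1288|\mathcal E|+16\max_\sigma\operatorname{cut}(\sigma)\Big)+O(n^{-5}),
$$
and shows that $d^2=O(n^{-5})$ at every maximizer.

Thus $0<x_i<6$ at every maximizer. All users are active, and exactly the auxiliary users are at full power. An approximation of $\max F$ within $N^{-5}$ determines the size of a maximum cut. ∎
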